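# Certifying Causal Effects without the True Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification distances score a learned causal graph by the identifying formulas it suggests, but computing them requires the true graph. We ask how many conditional independence tests it takes to certify these formulas when the true graph is unknown and may have hidden variables. We determine this number, up to a polynomial factor, for every partial ancestral graph and every effect it identifies. It is 2^κ, where κ is an explicit graphical parameter that never exceeds the number of treatments. On p nodes, O(p⁷ + 2^κ p⁵) non-adaptive tests suffice, and every randomized adaptive procedure needs 2^(κ−1)/3. In particular, all identified single-treatment effects can be certified with polynomially many tests, even where certifying the graph takes exponentially many. The exponential cost of joint interventions is due to hidden variables alone: without them, O(p³) tests certify every identified effect.

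## 1 Introduction

A causal graph tells us how to compute causal effects from observational data. Henckel, Würtzen and Weichwald (2024) therefore score a guessed graph by the number of wrong identifying formulas it produces. Their verifier, like that of Freni et al. (2026), takes the true graph as input. Outside of simulations that graph is unavailable. A practitioner holds only a guess and some data, and wants to know whether the formulas can be trusted.

The obvious approach is to test whether the guess is Markov equivalent to the true graph. Checking the independences that the guess predicts is not enough, because the true graph may have further ones. Ruling these out takes 2^Ω(s) tests, where s is the size of the largest undirected clique in the guessed equivalence class (Zhang et al., 2024; see Franquesa Monés et al., 2026, for the learning problem). However, this bound concerns edges, and Henckel et al. show that a graph with many wrong edges can yield only correct formulas. It leaves open what the formulas cost.

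Earlier work on drawing causal conclusions from few tests falls into two groups. The first targets ancestral relations. It includes the logical rules of Claassen and Heskes (2011), the coarse graphs of Shiragur et al. (2024), and RFCI (Colombo et al., 2012), whose rule for discriminating paths examines all subsets of a separating set. The second establishes effects in special situations, such as Y-structures (Mani et al., 2006) or adjustment for covariates known to precede the treatment (Entner et al., 2013). To our knowledge, neither group determines the cost of certifying an arbitrary identified effect.

**Contribution.** We define the *width* κ of an identified effect and prove that certifying the effect takes 2^κ tests, up to a polynomial factor, on every instance. The result allows arbitrary hidden confounding, joint interventions, and formulas other than adjustment. It implies that the formulas scored by an identification distance can be certified in polynomial time without ground truth. It also identifies exactly which joint effects have no short certificate.

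## 2 Preliminaries

All graphs have node set V with |V| = p. We write S + v and S − v for adding and removing a node, and ∗ for an arbitrary edge mark. Appendix A states the published results that we use.

**Graphs.** The true graph G is an acyclic directed mixed graph (ADMG), the latent projection of a causal DAG with hidden variables. The sets An(x) and De(x) of ancestors and descendants contain x, and refer to G unless subscripted. A walk is *open* given Z if all its colliders and none of its non-colliders lie in Z. We write A ⊥ B | Z if no walk between A and B is open given Z. Graphs with the same separations are *equivalent*.

**MAGs and PAGs.** An ADMG is *ancestral* if x ←∗ y implies that x is not an ancestor of y. It is a maximal ancestral graph (MAG) if, in addition, all non-adjacent nodes can be separated. The MAG of G joins two nodes if they cannot be separated in G. The edge is x → y if x ∈ An(y), and x ↔ y if neither node is an ancestor of the other.

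The guess is a MAG H. Its partial ancestral graph (PAG) P shows the marks shared by all MAGs equivalent to H, and circles elsewhere. The *bucket* Bk(x) consists of x and all nodes joined to it by a path of ∘–∘ edges. A path is *possibly directed* if no arrowhead on it points backwards. PossDe(x) is the set of nodes reached from x by such paths.

An edge t → c of P is *visible* if P contains a path

a ∗→ q₁ ↔ ⋯ ↔ q_r ↔ t  (for r = 0, the edge a ∗→ t),  (1)

where every q_i → c and the *witness* a is not adjacent to c.

**Identifying formulas.** Observed variables have finite state spaces and a positive joint distribution f. Hidden variables are unrestricted. A *formula* I is a rational function of f that is defined for all positive f. Any expression built from marginals of f by sums, products and quotients qualifies. For disjoint sets T and Y, the formula is *correct* for an ADMG if I(f) = f(Y | do(T)) in every causal model on that graph. The effect is *identified in P by I* if I is correct for every ADMG equivalent to H.

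## 3 Certification of Causal Effects

### 3.1 Framework

**Definition 1 (Certifier).** Let an effect be identified in P by I. A *certifier* knows H and I, and may ask whether A ⊥ B | Z holds in G. It must accept with probability at least 2/3 if G is equivalent to H, and with probability at most 1/3 if I is not correct for G.

Under faithfulness, each query is a conditional independence test. A certifier may accept a wrong graph, provided that the formula is right.

**Definition 2 (Width).** Let Rel be the set of nodes outside T, including those of Y, that have a possibly directed path to Y avoiding T. A *first edge* is an edge of P between some t ∈ T and c ∈ Rel with no arrowhead at t.

Let S_c = {z : z → c or z ∘→ c in P}. The *width of a visible edge* t → c is the size of the largest clique in Bk(t) ∩ S_c that contains t. The *width κ of an identified effect* is the largest width of a first edge, or 0 if there is none.

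All first edges of an identified effect are visible (F8). Hence no bucket meets both T and Rel, and the cliques in Definition 2 consist of treatments. Thus κ is the largest number of treatments that are pairwise joined by ∘–∘ edges and have a common child in Rel.

**Example 3 (Width Depends on the Effect).** Let H consist of x₁ → v ← x₂, a complete DAG on B = {b₁, …, b_k}, and the edges v → b_i → y. The effect of v on y has width 1. The effect of B on y is identified by f(y | B) and has width k. If each b_i → y is replaced by b_i → m_i → y, the same formula applies and the width drops to 1.

### 3.2 Main Result

We say that G *passes* a list of queries if it answers each of them as H does.

**Theorem 4 (Width Determines the Cost of Certification).** Let H be any MAG.

(a) For every κ there is a list of O(p⁷ + 2^κ p⁵) queries, computable from H in time 2^κ · poly(p), with the following property. If G passes the list, then every formula that identifies an effect of width at most κ in P is correct for G.

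(b) For every identified effect of width κ ≥ 1, every certifier asks at least 2^(κ−1)/3 queries in expectation when G = H.

Effects of a single treatment have width at most 1, which gives the following.

**Corollary 5 (Identification Distance without Ground Truth).** Passing O(p⁷) queries guarantees that every sound identification strategy on P has identification distance zero on the pairs (t, y) for which it returns a formula.

Apart from one separation per missing edge of H (the queries Q0 below), the list only needs queries on which H predicts dependence. Suppose that those separations hold in G and that H was chosen independently of the data. Accept if every other null hypothesis of independence is rejected at level α. If some formula of width at most κ is incorrect, one of these nulls is true. The probability of acceptance is then at most α, with no multiplicity correction and no further faithfulness assumption.

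## 4 DAG Certificates

For each pair a, b that is non-adjacent in H, fix an inclusion-minimal separator S_ab in H. The first queries are:

- **Q0.** (a, b | An_H(a, b) − a − b).
- **Q1.** (a, b | S_ab − v) for v ∈ S_ab, and (a, b | S_ab + v) for all other v ≠ a, b.

Our analysis uses a graph that the certifier never sees. Let **K** have the skeleton of H and the ancestral relations of G: an edge becomes x → y if x ∈ An(y), and x ↔ y if its ends are incomparable in G. If G passes Q0, then K contains the MAG M of G. So K is ancestral and has the same ancestor relation as G.

**Theorem 6 (Without Hidden Variables, Width Is Irrelevant).** Let G and H be DAGs. If G passes the O(p³) queries Q0 and Q1, then G is a subgraph of a DAG equivalent to H. Hence every formula that is correct for all DAGs equivalent to H is correct for G.

The last sentence is the super-DAG observation of Henckel et al. (2024). It holds for arbitrary state spaces. All proofs are in Appendix B.

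## 5 PAG Certificates

With hidden variables we certify first the ancestral relations and then the absence of confounding. We write ⟨x, x′; S, X⟩ for the query (x, x′ | S ∖ (X + x + x′)).

### 5.1 Ancestral Relations

**Example 7 (Q0 and Q1 Do Not Suffice).** Let H have nodes a, q, w, b and the single separation a ⊥ b | q, w. The graph G with edges a ↔ q → b and b ↔ w → a passes Q0 and Q1. But K also contains q ↔ w, and then a and b cannot be separated in K.

To exclude such cases we list polynomially many candidates for the descendants of a node. Fix an ordered non-adjacent pair (a, b) and put S = S_ab. Let x ∈ S have neighbours x′ and x″. Call a neighbour y ∉ {a, b} of x *forced* if

- (x′, x, y) or (x″, x, y) is an unshielded non-collider in H, or
- the PAG of the induced subgraph H[S + a + y] contains x → y.

Let X(x; x′, x″) be the set of nodes of S − x on paths (x, y, …) in which y is forced and all consecutive triples are unshielded non-colliders in H.

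- **Q2.** Take any distinct u, w ∈ S with w adjacent to b, any neighbours u′, u″ of u, and any neighbour w′ of w. With X_u = X(u; u′, u″) and X_w = X(w; w′, b), ask ⟨a, u; S, X_u⟩, ⟨u, w; S, X_u ∪ X_w⟩ and ⟨w, b; S, X_w⟩.

Over all pairs (a, b), these are O(p⁷) queries.

**Proposition 8 (The True Ancestry Belongs to the Guessed Class).** If G passes Q0–Q2, then K is a MAG equivalent to H.

### 5.2 Absence of Confounding

Call t → c *confounded* if G has an inducing path between t and c that is into t. For R ⊆ Bk(t) − t, let X(t, R) be the set of nodes other than t that are reached from t by possibly directed paths avoiding R.

For each visible edge t → c of width at most κ, fix a witness a. Let C range over the sets such that t ∉ C and C + t is a clique in Bk(t) ∩ S_c. Let J range over ∅ and, for each x ∈ Bk(t), the set of common neighbours of x and t in Bk(t).

- **Q3a.** ⟨y, t; S_c, X(t, C ∪ J + y)⟩ for each y ∘–∘ t that is not adjacent to c.
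- **Q3b.** ⟨x, x′; S_ac, X_x ∪ X_x′⟩ for all adjacent x, x′ ∈ S_ac + a. Here X_a = ∅, X_t = X(t, C), and X_x = PossDe(x) ∖ Bk(x) for every other x.

Buckets are chordal, so there are at most p · 2^κ choices of C. This gives O(2^κ p⁵) queries in total.

**Proposition 9 (Narrow Visible Edges Are Unconfounded).** If G passes Q0–Q3, then no visible edge of width at most κ is confounded.

### 5.3 From Graphs to Formulas

A distribution generated by G need not be generated by its MAG, so one more step is required.

**Proposition 10 (Unconfounded First Edges Suffice).** Suppose that G contains its MAG M. Let D be the set of ancestors of Y in M − T. If no edge of M directed from T to D is confounded, then every formula that is correct for M is correct for G.

Propositions 8–10 together give Theorem 4(a).

## 6 Discussion

The cost of certifying an effect can be far below the cost of certifying the graph. Large undirected cliques matter only when hidden variables are possible, the clique is intervened on jointly, and its members share a relevant child. In that case one treatment can be confounded in a way that almost no test detects.

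Several limits remain. We do not certify claims that an effect is unidentifiable, and a rejected guess may still have correct formulas. The lower bound concerns procedures based on independence queries. Proposition 10 uses finite state spaces, and we do not treat selection bias. We have not tried to optimize the exponent 7.

## A Additional Preliminaries

A *collider path* has only colliders in its interior. It is *minimal* if no proper subsequence with the same ends is a collider path. It is *inducing* if every interior node is an ancestor of an end. Cutting loops from a walk whose interior consists of colliders leaves a collider path.

A path (a, q₁, …, q_k, w, b) is *discriminating* if a and b are non-adjacent and each q_i is a collider on the path and a parent of b. We allow k = 0, which gives an unshielded triple. By induction along the path, every separator of a and b contains all q_i, and it contains w exactly if w is a non-collider. In an ancestral graph, if k ≥ 1 and w is a non-collider, then w → b.

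We use the following known facts.

**F1** (Richardson, 2003). A ⊥ B | Z holds exactly if Z separates A from B in the *augmented graph* on An(A ∪ B ∪ Z). This undirected graph joins nodes that are connected by a collider path within that set. Consequently, a ⊥ b | S is preserved when S is intersected with an ancestral set containing a and b, and when ancestors of a or b are added to S.

**F2** (Richardson and Spirtes, 2002). Two nodes cannot be separated exactly if an inducing path joins them. An inducing path between x and y is into x if x ∉ An(y). An ADMG and its MAG have the same separations and ancestor relation. Induced subgraphs of MAGs are MAGs.

**F3** (Sadeghi and Lauritzen, 2014). The separations of an ADMG form a compositional graphoid, and for these the pairwise Markov property of a MAG implies the global one. Thus, if G passes Q0, every separation of H holds in G.

**F4** (Spirtes and Richardson, 1997; Zhao et al., 2005). MAGs with the same skeleton are equivalent exactly if w has the same collider status on every path that is discriminating in both. Equivalent MAGs have the same minimal collider paths.

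**F5** (Maathuis and Colombo, 2015). If x ∗→ y in P, no possibly directed path leads from y to x. Hence a closed possibly directed walk stays in one bucket.

**F6** (Zhang, 2008). If x ∗→ y ∘–∘ z in P, then x ∗→ z. By F5, x ↔ y then holds exactly if x ↔ z.

**F7** (Zhang, 2008). Buckets are chordal. Turning every ∘→ into → and orienting each bucket as a DAG without unshielded colliders gives a MAG equivalent to H. By chordality, any clique of a bucket can be placed first, in any order.

**F8** (Jaber et al., 2019; see also Perković et al., 2018). Every first edge of an effect identified in P is a visible directed edge.

**F9** (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Suppose an ADMG contains t → c and t ↔ c with t ∈ T, and a directed path from c to Y that avoids T. Then no formula is correct for it.

**F10.** Distributions generated by an ADMG lie in its nested Markov model (Richardson et al., 2023). For finite observed state spaces, a polynomial that vanishes on the generated distributions vanishes on the nested model (Evans, 2018).

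An ADMG has the same nested model as its maximal arid projection (Shpitser et al., 2018). This projection keeps all directed edges and all bidirected edges between incomparable nodes. It has at most one edge per pair, and it joins only pairs that are connected by an inducing path.

## B Proofs

In B.1–B.3, G is assumed to pass Q0 and Q1. We often use that a shortest directed path in an ancestral graph has no chords.

### B.1 Consequences of Q0 and Q1

The first lemma is a form of the standard rules of Claassen and Heskes (2011).

**Lemma 11 (Separators Reveal Ancestry).** Let a, b be non-adjacent in H. Then S_ab ⊆ An(a, b). If S_ab + v does not separate a and b in H, then v ∉ An(a, b).

*Proof.* By F3, S_ab separates a and b in G. The second claim then follows from F1 and Q1. Suppose the first claim fails, and let s be the last node of S_ab ∖ An(a, b) in a topological order of G. The set An(S_ab − s + a + b) omits s. By F1, S_ab − s separates a and b in G, contradicting Q1. ∎

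An *obstruction* is a discriminating path (a, q₁, …, q_k, w, b) of K on which w is a collider and w ∈ An(a). Necessarily k ≥ 1. Its ends are incomparable, because q₁ ∈ An(b) ∖ An(a) and w ∈ An(a) ∖ An(b).

**Lemma 12 (Transfer of Colliders).** Let σ = (a, q₁, …, q_k, w, b) be discriminating in K, and suppose that every q_i is a collider on σ in H. Then σ is discriminating in H. Moreover, either w has the same status in K and H, or σ is an obstruction. In particular, K and H have the same unshielded colliders.

*Proof.* We use induction on k. In K, the node q_i is a non-collider on the discriminating path (a, q₁, …, q_i, b). By induction it is one in H, so q_i → b in H. Thus σ is discriminating in H.

If w is a collider in H, Lemma 11 gives w ∉ An(a, b). Both neighbours of w on σ lie in An(a, b), so w is a collider in K.

If w is a non-collider in H, then w ∈ S_ab ⊆ An(a, b). If it is nevertheless a collider in K, then w ∉ An(b), so σ is an obstruction. ∎

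The next lemma is related to the removal of bidirected edges by Zhang and Spirtes (2005), but does not assume maximality.

**Lemma 13 (Completion to a DAG).** Suppose that an ancestral graph K′ has the same skeleton and unshielded colliders as a DAG H′. Then some DAG with this skeleton and these unshielded colliders contains all directed edges of K′.

*Proof.* Among the nodes with no child in K′, let t be the last in a topological order of H′. Every unshielded triple centred at t is a collider.

We claim that t is not an end of an unshielded collider (t, c, b). Otherwise fix b, and choose c with no proper descendant in K′ that is also such a collider. Take a shortest directed path in K′ from c to a childless node t′.

If this path has a second node c′, then c′ is not adjacent to both t and b, since it would be such a collider. So (t, c, c′) or (b, c, c′) is an unshielded non-collider, and c → c′ in H′. The path has no chords, so all of it is directed in H′. Hence t → c → ⋯ → t′ in H′, contradicting the choice of t.

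Apply induction to K′ − t and H′ − t, and add t as a sink. By the two properties of t, this gives the required unshielded colliders. ∎

*Proof of Theorem 6.* The edges of G are directed edges of K. By Lemmas 12 and 13, they lie in a DAG with the skeleton and unshielded colliders of H. This DAG is equivalent to H. ∎

### B.2 Proof of Proposition 8

For non-adjacent a, b ∈ W, call a collider path π = (x₀ = a, x₁, …, x_{n+1} = b) in K[W] *lightest* if it minimizes |De(x₁)| + ⋯ + |De(x_n)|.

**Lemma 14 (Lightest Paths).**

(a) Every chord of π has a tail at an interior node.

(b) Suppose x_i → y in K[W] with 1 ≤ i ≤ n. Then for some j, the segment of π from x_j to x_i, followed by y, is discriminating in K.

*Proof.* Any other chord would give a lighter collider path, which proves (a).

For (b), let x_l, …, x_r be the longest run of interior parents of y that contains x_i. The nodes x_{l−1} and x_{r+1} differ from y, since K is ancestral. If either is non-adjacent to y, we are done. Otherwise both edges are into y. By maximality of the run, each is bidirected unless it comes from an end of π. Replacing the run by y and cutting loops then gives a lighter collider path, a contradiction. ∎

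The first half of the next proof adapts the analysis of minimal collider paths by Zhao et al. (2005) and Ali et al. (2009).

**Lemma 15 (Only Obstructions Prevent Equivalence).**

(a) If every node of W has a directed path to a or b in K[W], then some subpath of a lightest path π is an obstruction.

(b) For any W, if K[W] contains no obstruction, then K[W] is a MAG equivalent to H[W].

*Proof.* (a) Suppose that no subpath is an obstruction. Call i *failing* if x_i is a non-collider on π in H. By Lemma 12, x_{i−1} and x_{i+1} are then adjacent. By Lemma 14(a), this chord is directed out of an interior node. Call i a *left* failure if x_{i−1} → x_{i+1}, and a *right* failure otherwise.

For a left failure, apply Lemma 14(b) to the chord. The segment comes from the left, because x_i is adjacent to x_{i+1} and is not its parent. So some subpath (x_j, …, x_i, x_{i+1}) is discriminating in K. By Lemma 12, an index strictly between j and i is failing. Right failures are symmetric.

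If failures exist, the first is therefore a right failure and the last is a left failure. So there are consecutive failures l < i with l right and i left. The discriminating subpath of each has the other in its interior, which gives

x_l, …, x_{i−1} → x_{i+1} and x_{l+1}, …, x_i → x_{l−1}.

The arrowheads at x_l and x_i now force x_{l−1} and x_{i+1} to be incomparable. By Lemma 14(a) they are non-adjacent. Then (x_{l−1}, …, x_{i+1}) is an obstruction. So there are no failures, and π is a collider path in H.

Take a shortest directed path x_i → y → ⋯ to {a, b} in K[W]. By Lemmas 14(b) and 12, x_i → y in H. All triples on the directed path are unshielded non-colliders, so it is directed in H. Hence π is an inducing path in H, contradicting F2.

(b) If K[W] had an inducing path between non-adjacent nodes a and b, part (a), applied to their ancestors in K[W], would give an obstruction. So K[W] is a MAG. Equivalence follows from Lemma 12 and F4. ∎

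**Lemma 16 (From a Dependence to a Walk).** Let U = S + x + x′. Suppose that x, x′ ∉ X and De(X ∩ U) ∩ U ⊆ X. If ⟨x, x′; S, X⟩ is a dependence in G, then G has a walk between x and x′ that is open given S. The walk is into x if De(x) ∩ U ⊆ X + x, and likewise for x′.

*Proof.* Let Z = S ∖ (X + x + x′). Take a walk that is open given Z and visits x and x′ only at its ends. All its nodes are ancestors of Z + x + x′, so none lies in X ∩ U. It is therefore open given S. If it left x by a tail, x would be an ancestor of a node in Z + x′. ∎

*Proof of Proposition 8.* By Lemma 15(b), it suffices to exclude obstructions. Suppose there is one, and choose its ends a, b so that A = An(a, b) is as small as possible. The nodes a and b are the maximal elements of A, so every obstruction in K[A] has these ends. Lemma 15(b) gives

K[W] and H[W] are equivalent MAGs whenever W ⊆ A omits a or b.  (2)

Let π be a lightest collider path between a and b in K[A]. By Lemma 15(a), π is itself an obstruction. After exchanging a and b if necessary, write π = (a, q₁, …, q_k, w, b). Put S = S_ab, so that S ⊆ A.

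*Step 1: the interior of π lies in S.* Otherwise let x be its first interior node outside S. The segment from a to x is open given S in K[A − b]. By (2), H has a walk from a to x that is open given S, and we stop it at its first visit to x. Append the edge between x and b. The result is open given S or given S + x, and the former is impossible. Lemma 11 gives x ∉ A, a contradiction.

*Step 2: splitting π.* Among the q_i outside An(a), which include q₁, choose u maximal in the ancestor order. No proper descendant of u lies on π − b, and no proper descendant of w lies on π − a. Let α be the segment from a to u, and β the segment from u to w. By Lemma 14(a), every chord of α or β has a tail at an interior node of that segment. Both segments are therefore minimal collider paths. Also, u and w have no common descendant in A, since u ∉ An(a) and w ∉ An(b).

*Step 3: the candidates are exact.* Let x ∈ {u, w}, and let x′, x″ be its neighbours on π. We show that X(x; x′, x″) is the set of proper descendants of x in S.

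Let y be forced. If y ∈ A, then x → y in K, by the arrowheads at x or by (2). If y ∉ A, the edge is into y because x ∈ A. In both cases, a path (x, y, …) of unshielded non-colliders is directed in K from y onwards. In the first case it consists of descendants of x. In the second it stays outside A, and hence outside S.

Conversely, let s ∈ S be a proper descendant of x, and take a shortest directed path x → y → ⋯ → s in K. It has no chords and lies in A − a − b. It remains to show that y is forced.

Lemma 14(b) gives a discriminating path (x_j, …, x, y). If x_j is x′ or x″, then y is forced. Otherwise, the segment from x_j to x lies within α or within β, because u and w are not both parents of y. By F4, α and β are collider paths in every MAG equivalent to K[S + a + y]. Applying F4 successively along the segment shows that each of its nodes after x_j, including x, is a parent of y in every such MAG. By (2), y is forced.

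*Step 4: the contradiction.* Let X_u and X_w be these two sets. The path α is open for the query ⟨a, u; S, X_u⟩, and β is open for ⟨u, w; S, X_u ∪ X_w⟩. By (2), H answers both queries with dependence. It does the same for ⟨w, b; S, X_w⟩, since w and b are adjacent.

By Q2 and Lemma 16, G has three walks that are open given S: one from a into u, one into both u and w, and one from b into w. Since u, w ∈ S, their concatenation is open given S. This contradicts F3. ∎

### B.3 Proof of Proposition 9

Suppose that a visible edge t → c of width at most κ is confounded. We first note:

For every S with t ∈ S and c ∉ S, G has a walk from c into t that is open given S.  (3)

Indeed, a new parent of t is joined to c by an inducing path. By F2, some walk from it to c is open given S. After its last visit to the new parent, this walk passes through t ∈ S as a collider.

By Proposition 8, directed paths of G are possibly directed in P, and K[Bk(t)] has no unshielded colliders. By Lemma 13 and F7, it extends to a DAG L on Bk(t) without unshielded colliders. By F5, ancestry in L extends ancestry in G on Bk(t). Let N be the set of parents of t in L. Then N + t is a clique.

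*Step 1: a set containing the descendants of t.* Let E be the set of L-ancestors of t outside N + t. If E is empty, put J = ∅. Otherwise let n be the last node of N that has a neighbour in E.

Such a neighbour x is a parent of n. If it were a child, a directed path from x to t would pass from E into N at a later node. Every earlier node of N is also a parent of n, and hence adjacent to x.

Let J be the set of common neighbours of x and t in Bk(t). A common child would be an unshielded collider, so J ⊆ N. By construction, J contains every node of N with a neighbour in E.

Now let J ⊆ R ⊆ N and X = X(t, R). We claim:

X contains all proper descendants of t, and De(X ∖ N) ⊆ X.  (4)

The first part holds because directed paths from t avoid N. If the second part fails, some z ∈ X ∖ N has a directed path to R + t. By F5, z lies in Bk(t), and hence in E. A shortest possibly directed path from t to z avoiding R then lies in Bk(t) and has no chords. It has no collider in L, so all its nodes are L-ancestors of t. Its second node is in N and its third is in E. The second node thus lies in J ⊆ R, a contradiction.

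*Step 2: N ⊆ S_c.* By F5, every node of N that is adjacent to c lies in S_c. Suppose that y ∈ N is not adjacent to c.

We first show that S_c separates y and c in H. By F7, take an equivalent MAG in which c is first in its bucket, so that its parents are exactly S_c. A walk from c to y that is open given S_c cannot start towards a parent of c. Its second node is therefore a child or spouse of c that is an ancestor of y. Since y ∘–∘ t → c in P, both cases contradict F5. By F3, the separation also holds in G.

Take R = (N ∩ S_c) ∪ J + y. The corresponding query in Q3a is a dependence in H, because y and t are adjacent. By (4), Lemma 16 applies and gives a walk from y into t that is open given S_c. Since t ∈ S_c, joining it to the walk from (3) connects y and c given S_c. This is a contradiction.

*Step 3: the witness.* By Step 2, Q3b includes the choice C = N. For this choice, (4) shows that X_t is closed under descendants and contains the proper descendants of t. By F5, each set PossDe(x) ∖ Bk(x) is also closed under descendants.

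Consider the path (1) for the chosen witness a. Followed by c, it is discriminating in H, so S = S_ac contains t and all q_i. Replace each q_i by a node of S ∩ Bk(q_i) that is maximal in the ancestor order of G. By F6, this gives a walk in P with the arrowheads shown in (1). For each node x ≠ a on the walk, all proper descendants of x in S lie in X_x.

Let x, x′ be consecutive on this walk. By F5, neither lies in X_x ∪ X_x′, and a node other than a is not an ancestor of its neighbours on the walk. The two nodes are adjacent in H, so their query in Q3b is a dependence. Lemma 16 gives a walk between them in G that is open given S and is into each end other than a.

Concatenate these walks with the one from (3). The result connects a and c given S, contradicting F3. ∎

### B.4 Proofs of Proposition 10 and Theorem 4(a)

**Lemma 17 (Identities Pass from the MAG).** Let G′ be an ADMG with MAG M′. Then G′ ∪ M′ has the same ancestor relation and separations as G′. A polynomial that vanishes on all positive distributions generated by M′ vanishes on all distributions generated by G′.

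*Proof.* The ancestor relation is unchanged by F2. Each edge of M′ corresponds to an inducing path of G′. This path lies in every ancestral set that contains the edge, and it has an arrowhead at each end where the edge has one. So the augmented graphs are unchanged, and F1 gives the first claim.

By F10, the maximal arid projection of G′ ∪ M′ is therefore M′. Distributions generated by G′ are also generated by G′ ∪ M′, so they lie in the nested model of M′. Among the distributions generated by M′, the positive ones are dense. F10 gives the second claim. ∎

*Proof of Proposition 10.* Let I be correct for M. Fix a causal model on G with observational distribution f₀. Let f₁ be the distribution obtained by assigning T uniformly at random. It is positive, and f₁(Y | T) is the causal effect. We show that

I(f₀) = I(f₁) = f₁(Y | T).

For the first equality we use the standard device of a regime node. Add to G a binary parent F of all treatments. The new graph generates the distribution in which F is uniform and V has law f_i given F = i. Its MAG M_F consists of M and some edges out of F.

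No child of F in M_F lies in D. Such a child c would be joined to F by an inducing path F → t ←∗ ⋯ c with t ∈ T ∩ An(c). Then t → c would be a confounded edge of M.

In any model on M_F, fixing F to 0 or 1 thus gives two models on M with the same hidden laws and the same mechanisms on D. They have the same effect of T on Y. So I takes the same value on the two conditional laws whenever the joint law is positive. After clearing denominators, this is a polynomial identity. Lemma 17 gives I(f₀) = I(f₁).

For the second equality, delete from G and M all edges with an arrowhead at a node of T, and call the results G⁻ and M⁻. Then M⁻ ⊆ G⁻, and they have the same directed edges. Every inducing path in G⁻ is one in G. If it ends at a treatment, it leaves that treatment by a tail, so the treatment is an ancestor of the other end. Its ends are therefore adjacent in M⁻, and M⁻ is the MAG of G⁻.

Every positive f generated by M⁻ satisfies I(f) = f(Y | T). Since G⁻ generates f₁, Lemma 17 gives the second equality. ∎

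*Proof of Theorem 4(a).* Use the list Q0–Q3. Minimal separators, PAGs and the reachable sets in Q2 and Q3 can be computed in polynomial time. The cliques C can be listed from the at most p maximal cliques of a chordal graph. For X(x; x′, x″) we may search over walks in place of paths, since Step 3 of B.2 applies to walks verbatim.

Suppose that G passes. By Lemma 17, G ∪ M passes as well. A formula that is correct for a graph is correct for its subgraphs, so we may assume G ⊇ M.

Let I identify an effect of width at most κ. By Proposition 8, I is correct for K, and hence for M ⊆ K. Every edge of M directed from T to D is a first edge in P. By F8 and Proposition 9, it is unconfounded. Proposition 10 shows that I is correct for G. ∎

### B.5 Proof of Theorem 4(b)

We hide missing edges behind an unknown subset of a clique, an idea due to Zhang et al. (2024). We then use the missing edges to conceal a confounder.

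Let B ⊆ T be a ∘–∘ clique of size κ with common child c ∈ Rel, and fix u ∈ B. For each S ⊆ B − u, put W = B ∖ (S + u).

By F7, choose a MAG H_S equivalent to H in which Bk(u) begins with S, then u, then W. Take a shortest possibly directed path from c to Y that avoids T. By F5, it misses Bk(u) and meets every other bucket in at most one chordless segment. We begin each such bucket at the node where the path enters it. The path is then directed in H_S.

Form H_S⁻ by deleting all edges into u from outside Bk(u). Form G_S by adding u ↔ c to H_S⁻. By F9, no formula is correct for G_S.

*The confounder changes no separation.* In H_S⁻, the only edges into u come from S, and all nodes of S + u are parents of c. A collider path that uses u ↔ c therefore begins, at one of its ends, with u ↔ c or with s → u ↔ c for some s ∈ S. Replace this part by u → c or s → c. By F1, G_S and H_S⁻ are equivalent.

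*A query given Z distinguishes G_S from H only if Z ∩ (B − u) = S.* Every separation of H_S holds in H_S⁻. Conversely, take a walk in H_S that is open given Z. By F6, each deleted edge v ∗→ u has copies v ∗→ b for all b ∈ B − u, with the same mark at v. If Z ∩ (B − u) ≠ S, one of two cases applies.

- Some s ∈ S lies outside Z. Replace each use of a deleted edge by v ∗→ s → u.
- Some w ∈ W lies in Z. Consider each occurrence of u next to a deleted edge. If it is a collider v ∗→ u ←∗ r, replace u by w. This is possible because r lies in S or outside Bk(u). Otherwise replace v ∗→ u by v ∗→ w ← u.

In both cases we obtain a walk in H_S⁻ with the same ends that is open given Z.

A certifier accepts H with probability at least 2/3 and G_S with probability at most 1/3. The two runs coincide until it asks a distinguishing query. So for each S, the run on H asks a query with Z ∩ (B − u) = S with probability at least 1/3. Each query has this property for exactly one S. Summing over the 2^(κ−1) sets S gives the bound. ∎
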